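# The Price of Log-Concavity: Tight Regret Bounds for Thompson Sampling at Every Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Thompson sampling via Langevin Monte Carlo assume that the sampled distribution is strongly log-concave, with a controlled condition number $\kappa$. In this paper, we determine what this assumption costs in regret. We study linear contextual bandits in dimension $d$ with $K$ adaptively chosen actions per round. The agent may sample from any history-dependent distribution whose condition number, after preconditioning, is at most $\kappa$. For horizons $T\ge d^{13}$, we prove that the best achievable regret is, up to factors logarithmic in $T$,
$$\sqrt{dT\,(d\wedge\log K)\,\big(\sqrt{K\wedge d}+d/\kappa\big)}\,.$$
Hence no choice of Gaussian means and covariances improves on linear Thompson sampling. With two actions, the optimal regret requires $\kappa$ of order $d$. With exponentially many actions, the best log-concave sampler has regret $\tilde\Theta(d^{5/4}\sqrt T)$, so none attains the rate $d\sqrt T$ of Feel-Good Thompson sampling.

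## 1 Introduction

Thompson sampling (TS) draws a parameter from a distribution built from past data and acts greedily for it. In linear contextual bandits, the usual choice is an inflated Gaussian around the ridge estimator. Its regret is $\tilde{\mathcal O}(d\sqrt{T(d\wedge\log K)})$ (Agrawal and Goyal 2013; Abeille and Lazaric 2017), whereas optimistic algorithms achieve $\tilde{\mathcal O}(d\sqrt T)$ (Abbasi-Yadkori, Pál, and Szepesvári 2011). Feel-Good Thompson sampling (FG-TS) adds an optimistic bonus to the log-likelihood and achieves $\tilde{\mathcal O}(\sqrt{dT(K\wedge d)})$ (Zhang 2022).

To make FG-TS practical, Huix, Zhang, and Durmus (2023) smooth the bonus and sample with Langevin algorithms. Their Theorem 5 gives regret $\tilde{\mathcal O}(d\sqrt T)$ for $K\le d$, provided that every posterior is strongly log-concave with condition number at most $\kappa$. The bonus contains a maximum over actions, which is convex in the parameter and works against this hypothesis. One might hope to secure it with another smoothing, another prior or an annealing schedule.

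This raises a question about the hypothesis itself: *how small can the regret be if the sampled distribution is log-concave with condition number $\kappa$, and otherwise arbitrary?* We answer it for every $K$ and $\kappa$.

**Organization of the paper and contributions.** Section 2 gives the setting, and Section 3 proves three bounds which together are tight.

- We construct a log-concave scheme with the regret stated in the abstract (Theorem 4).
- We show that every scheme with condition number $\kappa$ has regret $\tilde\Omega(d\sqrt{T(d\wedge\log K)/\kappa})$ (Theorem 5).
- We show that, for $K\ge d^2$, every log-concave scheme has regret $\tilde\Omega(d^{3/4}\sqrt{T(d\wedge\log K)})$ (Theorem 6).

The lower bounds allow unlimited computation and approximate sampling. The table gives the resulting coefficient of $\sqrt T$, up to logarithms. Its last column is from (Jin 2026).

| Actions | Best Gaussian scheme | Best log-concave scheme | $\kappa$ needed to reach it | Best algorithm |
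|---|---|---|---|---|
| $K=2$ | $d$ | $d^{1/2}$ | $d$ | $d^{1/2}$ |
| $K=d$ | $d$ | $d^{3/4}$ | $d^{1/2}$ | $d^{3/4}$ |
| $K=2^d$ | $d^{3/2}$ | $d^{5/4}$ | $d^{1/2}$ | $d$ |

**Notation.** We write $M=K\wedge d$, $k=d\wedge\log_2K$, $\ell=\log T$ and $\|x\|_V^2=x^\top Vx$. The letters $\mathrm c,\mathrm C$ denote positive universal constants which may change from line to line. We set $\|\mu-\nu\|_{\rm TV}=\sup_{\mathsf B}|\mu(\mathsf B)-\nu(\mathsf B)|$. The letter $Z$ denotes a standard Gaussian vector.

## 2 Contextual bandits and log-concave sampling schemes

**Contextual bandit process.** An unknown $\theta_*\in\mathbb R^d$ satisfies $\|\theta_*\|\le1$. Given the history $\mathrm D_{t-1}=\{(\mathsf A_s,a_s,r_s)\}_{s<t}$, round $t\in[T]$ proceeds as follows.

- The environment chooses a nonempty set $\mathsf A_t$ of at most $K$ vectors in the unit ball. It may use $\theta_*$, $\mathrm D_{t-1}$ and private randomness.
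- The agent draws $\theta_t\sim\mu_t(\cdot|\mathrm D_{t-1})$ with fresh randomness. It plays $a_t\in\arg\max_{a\in\mathsf A_t}\langle a,\theta_t\rangle$, breaking ties uniformly.
- The agent receives $r_t=\langle a_t,\theta_*\rangle+\varepsilon_t$, with independent $\varepsilon_t\sim\mathrm N(0,1)$.

We call the sequence of kernels $(\mu_t)$ a *scheme*. As in the algorithms of Section 1, $\mu_t$ does not depend on the current set $\mathsf A_t$. With $h_t(\theta)=\max_{a\in\mathsf A_t}\langle a,\theta\rangle$, the cumulative regret is
$$\mathrm{CREG}=\mathbb E\sum_{t\le T}\big[h_t(\theta_*)-\langle a_t,\theta_*\rangle\big].$$

**Definition 1.** For $1\le\kappa<\infty$, let $\mathcal P_\kappa$ be the set of affine images of distributions with density $\mathrm e^{-U}$, where $\mathrm I\preceq\nabla^2U\preceq\kappa\mathrm I$. Let $\mathcal P_\infty$ be the set of all log-concave distributions, degenerate ones included.

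Affine images allow arbitrary preconditioning. In particular, $\mathcal P_1$ is the set of all Gaussians.

**Definition 2.** A *$\kappa$-scheme* has $\mu_t\in\mathcal P_\kappa$ for every history. An *approximate $\kappa$-scheme* has $\mu_t$ within total variation $d^{-6}$ of a history-dependent target in $\mathcal P_\kappa$. We denote by $\mathcal R_\kappa$ the infimum over $\kappa$-schemes of the supremum of $\mathrm{CREG}$ over $\theta_*$ and environments.

**Related works.** Langevin versions of TS are studied in (Xu et al. 2022; Huix, Zhang, and Durmus 2023; Anand and Liaw 2025). Hamidi and Bayati (2020) show that the ridge-centred Gaussian can have linear regret without inflation. We use their device of an attractive action which the sampler ignores. Their result concerns one sampling rule, and we know of no earlier lower bound that separates all Gaussian, or all log-concave, schemes from general algorithms. For a fixed action set, Gaussian sampling can be minimax optimal (Abeille, Janz, and Pike-Burke 2025; Gopalan 2026).

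The closest work is (Jin 2026), which determines the minimax regret of unrestricted algorithms in our setting. We borrow two of its ideas: phases with a planted candidate, analyzed through a reference experiment, and predictors which are occasionally repaired. Our lower bounds add unplanted phases, action sets that react to $\mu_t$, and the geometry of log-concave measures. Our upper bound adds repairs whose description length does not grow with $K$, and a log-concave way of combining the predictors.

Hiding spikes behind a ball is classical in convex geometry (Brieden et al. 2001). Perturbations with tail index two appear in (Honda, Ito, and Tsuchiya 2023).

## 3 Main results

**Theorem 3.** *Let $d,K\ge2$, $\kappa\in[1,\infty]$ and $T\ge d^{13}$. Set $\Psi=\sqrt{kdT(\sqrt M+d/\kappa)}$. Then*
$$\frac{\mathrm c\,\Psi}{\log^2d}\le\mathcal R_\kappa\le\mathrm C\,\Psi\log^2T.$$
*The lower bound also holds for approximate $\kappa$-schemes.*

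*Proof.* The upper bound is Theorem 4. By (Jin 2026, Theorem 1), every algorithm has worst-case regret at least $\mathrm cK^{1/4}\sqrt{dT}$ when $2\le K\le d$ and $T\ge d^2$. Monotonicity in $K$ gives $\mathrm cM^{1/4}\sqrt{dT}$ for all $K$. This settles bounded $d$. It also gives the term $\sqrt M$ when $K<d^2$, since then $k\le2\log_2d$. Theorem 6 gives that term when $K\ge d^2$. The term $d/\kappa$ matters only if $\kappa\le d$, and Theorem 5 gives it. ∎

### 3.1 Analysis of a log-concave Feel-Good scheme

The scheme maintains a distribution $\nu_t$ of weighted particles, updated with Feel-Good weights. It samples from a log-concave distribution built from the first two moments of $\nu_t$.

Let $\kappa_1=(\kappa\wedge d)-1$. If $\kappa_1<32\ell$, set $x_0=1$ and $\xi=1$. Otherwise set
$$x_0=\sqrt{32\ell/\kappa_1},\qquad \xi=R+x_0/2+\kappa_1^{-1/2}Z_0,$$
where $R$ has density $r\mathrm e^{-r^2/2}$ on $(0,\infty)$ and $Z_0\sim\mathrm N(0,1)$ is independent. In both cases $x_0^2\le\mathrm C\ell/(\kappa\wedge d)$.

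The sample will be $\xi m+\Sigma^{1/2}Z$. For $\xi>0$ it selects the same action as $m+\Sigma^{1/2}Z/\xi$. A log-concave law can thus imitate heavy tails, over a range governed by $\sqrt\kappa$.

With $\mathrm C_0$ a large universal constant, set
$$\alpha=\sqrt M,\quad\eta=\tfrac1{80},\quad\lambda=M^{-3/4}\sqrt{\tfrac d{kT}},\quad\rho=4\sqrt{d\ell},\quad\beta^2=\mathrm C_0\alpha\ell+16\rho^2x_0^2 .$$
Let $V_t=4d\,\mathrm I+\sum_{s<t}a_sa_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}r_sa_s$. Define
$$\mathsf C_t=\{\theta:\|\theta\|\le1,\ \|\theta-\hat\theta_t\|_{V_t}\le\rho\},$$
replaced by $\{0\}$ if empty. Let $\Pi_t$ be the projection onto $\mathsf C_t$ in the norm $\|\cdot\|_{V_t}$.

Let $m_t$ and $\Gamma_t$ be the mean and covariance of $\nu_t$, and put $\Sigma_t=\beta^2V_t^{-1}+M\Gamma_t$. Once $\mathsf A_t$ is known, define
$$g_t(a)=h_t(m_t)-\langle a,m_t\rangle,\qquad F_t(y)=\max_{a\in\mathsf A_t}\big(2\langle a,y\rangle-g_t(a)\big)_+,\qquad\omega_t=\tfrac1T+\mathbb E_ZF_t\big(\tfrac12\Sigma_t^{1/2}Z\big).$$
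Lemma 9 provides *repair vectors* $(y_{t,j})_{j\ge1}$ such that, for every $y$,
$$F_t(y)>\omega_t\ \Longrightarrow\ \exists j:\ \|y-y_{t,j}\|_{V_t}^2\le\|y\|_{V_t}^2-\mathrm c\beta^2\log(j+1).\tag{3.1}$$

**Algorithm 1.** Start from $\nu_1=\delta_0$. For $t=1,\dots,T$:

1. Draw $\theta_t=\xi m_t+\Sigma_t^{1/2}Z$ with fresh independent $\xi,Z$. Play greedily and observe $r_t$.
2. Multiply the weight of each particle $z$ by $\exp\{-\frac\eta2(r_t-\langle a_t,z\rangle)^2+\lambda F_t(z-m_t)\}$, and normalize.
3. Split each particle $z$. Its *ordinary child*
$$z+V_{t+1}^{-1}a_t\big(r_t-\langle a_t,z\rangle-\eta\alpha\langle a_t,z-m_t\rangle\big)$$
receives a fraction $1-1/T$ of its weight. For $j\ge1$, the *repaired child* $\Pi_t(z+y_{t,j})$ receives a fraction $1/(Tj(j+1))$.
4. Apply $\Pi_{t+1}$ to all children to obtain $\nu_{t+1}$.

**Theorem 4.** *For $T\ge64d$, Algorithm 1 is a $\kappa$-scheme and satisfies $\mathrm{CREG}\le\mathrm C\Psi\log^2T$.*

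*Proof.* The lemmas used below are stated and proved in Section A.1. Lemma 7 shows that the algorithm is a $\kappa$-scheme.

(A) **Regret decomposition.** Let $\tau$ be the first round with $\theta_*\notin\mathsf C_t$. The self-normalized bound and the elliptical potential lemma (Abbasi-Yadkori, Pál, and Szepesvári 2011) give
$$\mathbb P(\tau\le T)\le1/T,\qquad\sum_{t\le T}\|a_t\|^2_{V_t^{-1}}\le2d\ell.\tag{3.2}$$
Write $\mathsf S[X_t]=\sum_{t\le T}\mathbb E[X_t\mathbb 1\{t<\tau\}]$. Let $\Delta_t=(h_t(\theta_*)-h_t(m_t))_+$ and $b_t=\langle a_t,m_t-\theta_*\rangle$. Then
$$\mathrm{CREG}\le2+\mathsf S[\Delta_t]+\mathsf S[g_t(a_t)]+\mathsf S[b_t].$$

(B) **Cost of sampling.** Let $W=\mathsf S[\|a_t\|^2_{\Sigma_t}]$, which is finite, and $\bar F_t=\int F_t(z-m_t)\,\nu_t(\mathrm dz)$. Lemma 8 and Cauchy–Schwarz give
$$\mathsf S[\omega_t+2\bar F_t]\le\mathrm C\sqrt{kTW}+1,\qquad\mathsf S[g_t(a_t)]\le\mathrm C\sqrt{k\ell TW}+2.$$

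(C) **Feel-Good term.** Combining Lemma 10 with (3.2) and step (B) gives
$$\alpha^{-1}\mathsf S[b_t^2]+\mathsf S[\|a_t\|_{\Gamma_t}^2]+\lambda\mathsf S[\Delta_t]\le\mathrm C\big(d\ell/\alpha+\lambda\sqrt{kTW}\big).\tag{3.3}$$

(D) **Combining the bounds.** Let $W_0=\beta^2d\ell\ge\alpha d\ell^2$. We have $Md\ell/\alpha\le W_0$ and $M\lambda\sqrt{kT}=\sqrt{\alpha d}\le\sqrt{W_0}$. By (3.2) and (3.3),
$$W\le2W_0+M\,\mathsf S[\|a_t\|_{\Gamma_t}^2]\le\mathrm C\big(W_0+\sqrt{W_0W}\big),$$
so $W\le\mathrm CW_0$.

Since $\alpha\le M$, (3.3) now gives $\mathsf S[b_t^2]\le\mathrm CW_0$, and hence $\mathsf S[b_t]\le\mathrm C\sqrt{TW_0}$. Since $d\ell/(\alpha\lambda)=\ell\sqrt{\alpha dkT}\le\sqrt{kTW_0}$, it also gives $\mathsf S[\Delta_t]\le\mathrm C\sqrt{kTW_0}$. Therefore $\mathrm{CREG}\le\mathrm C\sqrt{k\ell TW_0}$. The bound $W_0\le\mathrm Cd\ell^3(\sqrt M+d/\kappa)$ concludes the proof. ∎

### 3.2 Lower bounds

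In this section $n=d-1$ exceeds a large universal constant and $T\ge d^{13}$. We fix an approximate scheme and denote its worst-case regret by $\mathcal R$. Both lower bounds use the following construction.

**Prior.** Take $\theta_*=\frac12(1,T^{-1/4}\zeta)$ with $\zeta\sim\mathrm N(0,\mathrm I_n)$. The event $\|\theta_*\|>1$ contributes at most $2T\,\mathbb E(T^{-1/4}\|\zeta\|)^8\le1$ to the expected regret. Every environment therefore has Bayesian regret at most $\mathcal R+1$.

**Coordinates.** The classes $\mathcal P_\kappa$ are affinely invariant, so we change coordinates to have $\theta_*=(1,\zeta)$. Given a centre $m\in\mathbb R^n$, let $[v,g]$ denote the action $(-g-\langle m,v\rangle,v)$. For a sample $\theta=(\theta^0,\theta')$, put $w=\theta'-\theta^0m$. Then $[v,g]$ has
$$\text{mean reward }\ \langle v,\zeta-m\rangle-g,\qquad\text{sampled value }\ \langle v,w\rangle-g\theta^0 .$$
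All actions below have first coordinate in $[-\frac14,\frac14]$ and $\|v\|\le n^3T^{-1/2}$. They therefore lie in the unit ball in the original coordinates. We write $v_t$ for the second component of $a_t$.

**Phases.** For $p\in\{1,n^{-1/2}\}$, use $J=\lfloor pn\rfloor$ phases of $N=\lfloor T/J\rfloor$ rounds. Set
$$G=\sqrt{pn}/10,\qquad\sigma^2=c_0n/T,\qquad c_0=600^{-2}.$$
At the start of phase $j$, let $\mathcal G$ contain the history and all earlier candidates, signals and indices, as defined next. Given $\mathcal G$, the vector $\zeta$ has a Gaussian law $\mathrm N(m,S)$, and $m$ is the centre for that phase. The environment draws *candidates* $e_1,\dots,e_n$, which are i.i.d. $\mathrm N(0,\Gamma)$ given $\mathcal G$, in one of two ways.

- **(I)** Here $p=1$ and $\Gamma=S$. The candidates are independent of $\zeta$ given $\mathcal G$. Thus $S^{-1}=\mathrm I+\sum v_tv_t^\top$, with the sum over past rounds.
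- **(II)** Here $p=n^{-1/2}$ and $\Gamma=S-(S^{-1}+p\mathrm I)^{-1}$. The environment draws a uniform index $i$ and a signal $Y=\zeta+p^{-1/2}Z$. It sets $e_i=\mathbb E[\zeta|\mathcal G,Y]-m$ and draws the other candidates independently. Thus $S^{-1}=(1+(j-1)p)\mathrm I+\sum v_tv_t^\top$.

A phase is *good* if, at its start,
$$\sum\|v_t\|^2\le n,\qquad\|m\|\le n,\qquad\min_i\|e_i\|\ge2G,\qquad\sum_ie_ie_i^\top\preceq9pn\,\mathrm I .$$
The unit vectors $u_i=e_i/\|e_i\|$ then satisfy $\sum_iu_iu_i^\top\preceq225\,\mathrm I$.

Outside good phases the action set is $\{0\}$. In a good phase, action sets will depend only on $m$, the candidates, the history and fresh randomness, which justifies the Gaussian posteriors above. They will also satisfy, whatever $\zeta$ is,
$$\mathbb E\big[\|v_t\|^2\,\big|\,\text{past}\big]\le2\sigma^2.\tag{3.4}$$

**Change of measure.** Condition on $\mathcal G$ and the candidates. Let $\chi\sim\mathrm N(0,S-\Gamma)$ and $e_0\sim\mathrm N(0,\Gamma)$ be independent. For $0\le i\le n$, let $\mathbb P_i$ be the joint law of $(\chi,e_0)$ and the phase when $\zeta=m+e_i+\chi$. Let $\mathbb Q$ be this law when $\zeta=m+\chi$. By Lemma 11, each phase is good with probability at least $1/2$, and in a good phase
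$$\|\mathbb P_0-\mathbb Q\|_{\rm TV}\le\tfrac1{200},\qquad\frac1n\sum_{i=1}^n\|\mathbb P_i-\mathbb Q\|_{\rm TV}\le\tfrac1{200}.\tag{3.5}$$

**Theorem 5.** *If $\kappa\le d$, every approximate $\kappa$-scheme has $\mathcal R\ge\mathrm c\,d\sqrt{kT/\kappa}/\log^2d$.*

The idea is that a sampler cannot safely ignore a plausible candidate, because an action which is almost never played can be given a very large scale. A well-conditioned sampler can pay attention to a candidate only by spreading out, which is costly. False candidates reveal nothing about $\zeta$, so this dilemma can be posed again in every phase.

*Proof.* Use construction (I), and let $q=n^{-5}$.

(A) **Action sets.** In a round of a good phase, let $\mu\in\mathcal P_\kappa$ be the current target. Define
$$I=\{i\in[n]:\mu(\langle u_i,w\rangle\ge G\theta^0)\le q\}.$$
There are three types of round.

*Type 1: $|I|\ge n/2$.* Draw $i$ uniformly from $I$ and offer $\{0,[\sigma'u_i,\sigma'G]\}$, where $\sigma'=\sigma n^{5/2}$. The nonzero action is played with probability at most $2q$, so (3.4) holds. If $\zeta=m+e_i$ for some $i\in I$, the action with that index has mean reward at least $\sigma'G$. The expected regret of the round is then at least $\sigma'G/(2n)$.

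*Type 2: $|I|<n/2$ and $\mu(\theta^0\le0)>q/8$.* Offer $\{0,[0,1/4]\}$. Then $v_t=0$, and the expected regret is at least $\frac18(q/8-d^{-6})\ge q/128$.

*Type 3: otherwise.* Let $\bar\theta=\mathbb E_\mu\theta^0$. Lemma 12 and Markov's inequality give $\bar\theta>0$ and
$$\mu(\theta^0\le20\bar\theta)\ge\tfrac9{10},\qquad\mu\Big(\theta^0\le\frac{\bar\theta}{\mathrm C\sqrt\kappa\log n}\Big)\le\frac q4 .$$
Hence, for $i\notin I$, the variable $\langle u_i,w\rangle$ exceeds $G\bar\theta/(\mathrm C\sqrt\kappa\log n)$ with probability at least $q/2$. By the first part of Borell's inequality (A.2), its $L^2$ norm is at least $\mathrm cG\bar\theta/(\sqrt\kappa\log^2n)$. By the second part,
$$\mu(|\langle u_i,w\rangle|>B\bar\theta)\ge\tfrac13,\qquad\text{where }B=\frac{\mathrm cG}{\sqrt\kappa\log^2n}\le G.$$

Choose a set $I'$ of $k'=\lfloor\log_2K\rfloor\wedge\lceil n/2\rceil\ge k/4$ indices outside $I$. The fraction of them with $|\langle u_i,w\rangle|>B\bar\theta$ has mean at least $1/3$, so it is at least $1/6$ with probability at least $1/5$. With probability at least $1/10$, we therefore have both
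$$\sum_{i\in I'}|\langle u_i,w\rangle|>k'B\bar\theta/6\qquad\text{and}\qquad\theta^0\le20\bar\theta.\tag{3.6}$$
For $s\in\{\pm1\}^{I'}$, define
$$v_s=\frac\sigma{15\sqrt{k'}}\sum_{i\in I'}s_iu_i,\qquad g=\frac{\sigma\sqrt{k'}B}{1800}.$$
Then $\|v_s\|\le\sigma$, and on (3.6) some $[v_s,g]$ has positive sampled value.

Split these actions into two halves according to their first sign. One half contains an action of positive sampled value with $\mu$-probability at least $1/20$. Offer that half together with $0$. This uses $2^{k'-1}+1\le K$ actions and satisfies (3.4). A nonzero action is played with probability at least $1/25$.

Finally, $g\le\sigma\sqrt nG/1800$ and $T\ge n^{13}$ imply $g\le q/128$ and $ng\le\sigma'G/(2n)$.

(B) **Regret of a good phase.** For $i\ge1$, let $X_i$ be the fraction of rounds that are of type 1 with $i\in I$. Let $X_0$ be the fraction of rounds that are either of type 2, or of type 3 with $a_t\ne0$ and $\langle e_0,v_t\rangle\le0$. Here $\chi=0$. By step (A), the expected regret of the phase is at least $Nng\,\mathbb E_iX_i$ under $\mathbb P_i$ for $i\ge1$, and at least $Ng\,\mathbb E_0X_0$ under $\mathbb P_0$.

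Under $\mathbb Q$, the vector $e_0$ is symmetric and independent of the phase. Considering the three types in turn gives $\mathbb E_{\mathbb Q}[X_0+\frac1n\sum_{i\ge1}X_i]\ge1/50$. By (3.5),
$$\mathbb E_0X_0+\frac1n\sum_{i=1}^n\mathbb E_iX_i\ge\frac1{100}.\tag{3.7}$$

(C) **Planting.** In the environment just described, every phase has conditional law $\mathbb P_0$. Thus
$$\mathcal R+1\ge Ng\sum_{j\le J}\mathbb E\big[\mathbb 1\{j\text{ good}\}\,\mathbb E_0X_0\big].$$
For each pair $(j,i)$, modify this environment by setting $e_i=\zeta-m$ in phase $j$ and offering $\{0\}$ after that phase. The joint law of $\mathcal G$ and the candidates of phase $j$ is unchanged, and this phase now has conditional law $\mathbb P_i$. Averaging over the $Jn=n^2$ modified environments gives
$$\mathcal R+1\ge Ng\sum_{j\le J}\mathbb E\Big[\mathbb 1\{j\text{ good}\}\,\frac1n\sum_{i=1}^n\mathbb E_iX_i\Big].$$
Adding the two bounds and using (3.7), we get $2(\mathcal R+1)\ge NJg/200$. Since $NJ\ge T/2$, the theorem follows. ∎

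**Theorem 6.** *If $K\ge d^2$, every approximate $\infty$-scheme has $\mathcal R\ge\mathrm c\,d^{3/4}\sqrt{kT}/\log^{3/2}d$.*

*Proof.* Use construction (II). All actions will have $g=0$, so only the direction of $w$ matters and a random scale cannot help the agent.

(A) **Action sets.** Let $L=\mathrm C\log^{3/2}n$. For the current target $\mu$, Lemma 13 shows that
$$I=\big\{i\in[n]:\mu(|\langle u_i,w\rangle|>L\|w\|/\sqrt n)\le n^{-3}\big\}$$
has at least $n/2$ elements.

Draw fresh independent $y_1,\dots,y_{K-n}$, uniform on the unit sphere. For a small universal $c_1$ and every fixed $x\ne0$,
$$\mathbb P\Big(\max_l\langle y_l,x\rangle\le c_1\sqrt{k/n}\,\|x\|\Big)\le n^{-2},\qquad\mathbb E\max_l|\langle y_l,x\rangle|\le\mathrm C\sqrt{k/n}\,\|x\|.\tag{3.8}$$
Indeed, the cap $\{\langle y,x\rangle>t\|x\|\}$ has measure at least $\mathrm c\,\mathrm e^{-\mathrm Cnt^2}$ for $t\le1/2$. The first probability is therefore at most $\exp(-\mathrm c\sqrt K)$. The second bound is the sub-Gaussian maximal inequality, combined with $|\langle y_l,x\rangle|\le\|x\|$.

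Offer the *decoys* $[\sigma y_l,0]$ and the *spikes* $[\sigma'u_i,0]$ for $i\in I$, where $\sigma'=c_1\sigma\sqrt k/L$. By the definition of $I$ and (3.8), the probability under $\mu$ that $w\ne0$ and a spike is played is at most $2n^{-2}$. If $w=0$, all actions tie, and a spike is played with probability at most $n/(K-n)\le1/n$. The scheme thus plays a spike with probability at most $2/n$. Since $\sigma'^2\le n\sigma^2/2$, (3.4) holds.

(B) **Regret of a good phase.** Let $\mathsf H_i=\{\|\chi\|\le2\sqrt n,\ \langle u_i,\chi\rangle\ge-G\}$. Its probability is at least $5/6$, because $S-\Gamma\preceq\mathrm I$.

Under $\mathbb P_i$ and on $\mathsf H_i$, spike $i$ has mean reward at least $\sigma'G$, and $\|\zeta-m\|\le5\sqrt n$. By (3.8), with probability at least $3/4$ in each round, all decoys have mean reward at most $\mathrm C\sigma\sqrt k$. This is at most $\sigma'G/2$, since $G/L\to\infty$. Each round with $i\in I$ therefore has expected regret at least $\sigma'G/4$.

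Let $X_i$ be $\mathbb 1_{\mathsf H_i}$ times the fraction of rounds with $i\in I$. Then $\frac1n\sum_i\mathbb E_{\mathbb Q}X_i\ge\frac12-\frac16$, and (3.5) gives $\frac1n\sum_i\mathbb E_iX_i\ge\frac14$. The planted index is uniform given $\mathcal G$ and the candidates. A good phase thus has expected regret at least $N\sigma'G/16$.

(C) **Summing over phases.** We obtain $\mathcal R+1\ge JN\sigma'G/32\ge\mathrm c\,n^{3/4}\sqrt{kT}/L$. ∎

### 3.3 Consequences for Feel-Good Thompson sampling

Let $T\ge d^{13}$ be polynomial in $d$. The accuracy $1/T$ used by Huix, Zhang, and Durmus (2023) is then within the tolerance of Definition 2.

For $K\le d$ and bounded $\kappa$, their rate $\tilde{\mathcal O}(d\sqrt T)$ is the best that their Hessian hypothesis allows in our model. It is also the rate of inflated linear TS.

For $K=2$, any well-conditioned substitute for the Feel-Good posterior needs $\kappa=\tilde\Omega(d)$ to retain the rate $\tilde{\mathcal O}(\sqrt{dT})$, even after preconditioning.

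For $K=2^d$, no smoothing, prior or annealing schedule can make the posteriors log-concave while retaining the rate $\tilde{\mathcal O}(d\sqrt T)$.

## 4 Conclusion

The condition number of the sampled distribution limits the regret of Thompson sampling, and Theorem 3 quantifies this limit up to logarithms. Our lower bounds use adaptive action sets and a distribution chosen before the current set is seen. We have not optimized the condition $T\ge d^{13}$. Algorithm 1 establishes achievability only: its distributions are easy to sample given their parameters, but its particle system is not computationally efficient.

## A Postponed Proofs

### A.1 Lemmas for Theorem 4

We drop the index $t$ when it is fixed. The symbol $\mathbb E_t$ denotes expectation given the past and $\mathsf A_t$.

**Lemma 7.**

(i) *The law of $\xi m+\Sigma^{1/2}Z$ belongs to $\mathcal P_\kappa$.*

(ii) *$\mathbb P(0\le\xi\le x)\ge\mathrm cx^2$ for all $x\in[x_0,1]$.*

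(iii) *There is an event $\mathsf E$, independent of $Z$ and of probability at least $1-1/T$, on which $\xi>0$, and $\mathbb E[\xi^{-2}\mathbb 1_{\mathsf E}]\le\mathrm C\ell$.*

*Proof.* The case $\xi=1$ is immediate. Otherwise let $\mathrm e^{-U}$ be the density of $\xi$. Since $R$ is $1$-strongly log-concave, Prékopa's theorem gives $U''\ge(1+1/\kappa_1)^{-1}$. Convolution with $\mathrm N(0,1/\kappa_1)$ gives $U''\le\kappa_1$. The ratio of these bounds is $\kappa_1+1\le\kappa$. After rescaling $\xi$, the pair $(\xi,Z)$ satisfies Definition 1, which proves (i).

Let $\mathsf E=\{|Z_0|\le\sqrt{2\ell}\}$. On $\mathsf E$ we have $R+x_0/4\le\xi\le R+3x_0/4$. The event $\mathsf E\cap\{R\le x/4\}$ gives (ii). For (iii), use $\mathbb E(R+x_0/4)^{-2}\le1+\log(1+4/x_0)$ and $x_0\ge d^{-1/2}$. ∎

**Lemma 8.** *Let $\bar s^2=\mathbb E_t\|a_t\|_\Sigma^2$. Then*
$$\omega\le\mathrm C\sqrt k\,\bar s+1/T,\qquad\bar F\le\mathrm C\sqrt k\,\bar s,\qquad\mathbb E_t\,g(a_t)\le\mathrm C\sqrt{k\ell}\,\bar s+2/T.$$

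*Proof.* Put $s(a)=\|a\|_\Sigma$, $Z_a=\langle a,\Sigma^{1/2}Z\rangle$ and $\Lambda=\max_{a\in\mathsf A}|Z_a|/s(a)$, with $0/0=0$. The variable $\Lambda$ is at most $\|Z\|$, and is a maximum of at most $K$ absolute standard Gaussians. Hence $\mathbb E\Lambda^2\le\mathrm Ck$. The played action maximizes $Z_a-\xi g(a)$, so for $\xi\ge0$,
$$\max_a\big(Z_a-\xi g(a)\big)\le\Lambda s(a_t).\tag{A.1}$$

*First bound.* On the event $0\le\xi\le1$, which is independent of $Z$ and has probability at least $\mathrm c$, (A.1) gives $F(\Sigma^{1/2}Z/2)\le\Lambda s(a_t)$. Take expectations and apply Cauchy–Schwarz.

*Second bound.* Call $a\ne0$ *near* if $s(a)\ge x_0g(a)$. For such $a$, let $x=1\wedge(s(a)/g(a))\in[x_0,1]$. The event
$$\{0\le\xi\le x,\ Z_a\ge2s(a),\ \Lambda\le\mathrm C\sqrt k\}$$
has probability at least $\mathrm cx^2$. On it, (A.1) gives $s(a_t)\ge s(a)/(\mathrm C\sqrt k)$. Therefore
$$s(a)\wedge\frac{s(a)^2}{g(a)}=x\,s(a)\le\mathrm C\sqrt k\,\bar s\qquad\text{for every near }a.$$

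Let $H(z)=\max_a|\langle a,z-m\rangle|/s(a)$. We claim that $\int H^2\mathrm d\nu\le1$. If $M=K$, bound the maximum of squares by their sum and use $\Sigma\succeq K\Gamma$. If $M=d$, use $H(z)\le\|z-m\|_{\Sigma^{-1}}$ and $\operatorname{tr}(\Sigma^{-1}\Gamma)\le1$.

For near $a$,
$$2\langle a,z-m\rangle-g(a)\le\big(2Hs(a)\big)\wedge\frac{H^2s(a)^2}{g(a)}\le\mathrm C(2H+H^2)\sqrt k\,\bar s .$$
For any other $a$, the facts $z,m\in\mathsf C_t$ and $\beta\ge4\rho x_0$ give $2\langle a,z-m\rangle\le4\rho s(a)/\beta\le g(a)$. Integrating over $\nu$ proves the second bound.

*Third bound.* Choose $\hat a$ with $g(\hat a)=0$. On $\mathsf E$, we have $g(a_t)\le\xi^{-1}(\Lambda s(a_t)-Z_{\hat a})$. By independence, $\mathbb E[\xi^{-1}\mathbb 1_{\mathsf E}Z_{\hat a}]=0$ and $\mathbb E[\xi^{-2}\mathbb 1_{\mathsf E}\Lambda^2]\le\mathrm Ck\ell$. Apply Cauchy–Schwarz, and use $g\le2$ outside $\mathsf E$. ∎

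**Lemma 9.** *There exist vectors $(y_j)_{j\ge1}$ satisfying (3.1).*

*Proof.* We use the convex hull form of the majorizing measure theorem (Talagrand 2005, Section 2.1). It states that every finite $\mathsf U\subset\mathbb R^d$ containing $0$ lies in the closed convex hull of $0$ and a sequence $(u_j)_{j\ge1}$ with
$$\|u_j\|\sqrt{\log(j+1)}\le\mathrm C\,\mathbb E\max_{u\in\mathsf U}\langle u,Z\rangle .$$

Take $\mathsf U=\{0\}\cup\{2a/(g(a)+\omega):a\in\mathsf A\}$. Since $\max_{\mathsf U}\langle u,y\rangle\le1+F(y)/\omega$, we have $\mathbb E\max_{\mathsf U}\langle u,\Sigma^{1/2}Z\rangle\le4$. Apply the theorem to $\Sigma^{1/2}\mathsf U$, map back, and use $\Sigma\succeq\beta^2V^{-1}$. This places $\mathsf U$ in the closed convex hull of $0$ and vectors $u_j$ with
$$\|u_j\|_{V^{-1}}^2\le\frac{\mathrm C}{\beta^2\log(j+1)}.$$
The admissible sequences form a compact set with closed graph, so the choice can be made measurable. Put $y_j=V^{-1}u_j/\|u_j\|^2_{V^{-1}}$, or $y_j=0$ if $u_j=0$.

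If $F(y)>\omega$, some $u\in\mathsf U$ has $\langle u,y\rangle>1$, and hence so does some $u_j$. For that $j$,
$$\|y-y_j\|_V^2=\|y\|_V^2-\frac{2\langle u_j,y\rangle-1}{\|u_j\|_{V^{-1}}^2}\le\|y\|_V^2-\mathrm c\beta^2\log(j+1).\qquad∎$$

**Lemma 10.** *It holds that*
$$\mathsf S\Big[\frac{\eta b_t^2}{8\alpha}+\frac\eta4\|a_t\|_{\Gamma_t}^2+\lambda\Delta_t\Big]\le\frac{2d}\alpha+\mathsf S\Big[\lambda(\omega_t+2\bar F_t)+\frac{\|a_t\|^2_{V_t^{-1}}}{2\alpha}+\frac2T\Big].$$

*Proof.* We follow one line of descent $z_t$, of weight $\pi_t$, starting from $z_1=0$. If $F_t(\theta_*-z_t)\le\omega_t$, follow the ordinary child. Otherwise follow the first repaired child given by (3.1) with $y=\theta_*-z_t$. Define
$$\Phi_t=\frac{\|z_t-\theta_*\|_{V_t}^2}{2\alpha}-\log\pi_t\ge0,$$
so that $\Phi_1\le2d/\alpha$. Step 4 does not increase this potential when $t+1<\tau$. By telescoping, it suffices to show that for $t<\tau$ the expected change in steps 2 and 3 is at most the right summand minus the left summand.

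Condition on everything except $\varepsilon_t$. Write $a=a_t$, $b=b_t$, $\delta(z)=\langle a,z-m\rangle$ and $v=\|a\|_\Gamma^2$. Then
$$|b|\le2,\quad|\delta|\le2,\quad0\le F(z-m)\le4,\quad\lambda\le\tfrac18,\quad\int\delta\,\mathrm d\nu=0,\quad\int\delta^2\,\mathrm d\nu=v.$$

*Reweighting.* Up to a factor common to all particles, the multiplier in step 2 is
$$\exp\{\eta\delta(\varepsilon_t-b)-\tfrac\eta2\delta^2+\lambda F(z-m)\}.$$
By Jensen's inequality, the expected logarithm of the normalizer is at most $\log\int\mathrm e^x\mathrm d\nu$, where $x=-\eta b\delta-\frac\eta2(1-\eta)\delta^2+\lambda F$. We have $|x|\le1$ and $x^2\le18\eta^2\delta^2+\lambda F$. The inequality $\mathrm e^x\le1+x+x^2$ then bounds this logarithm by $-\frac\eta4v+2\lambda\bar F$.

From now on write $\delta=\delta(z_t)$. Step 2 changes $-\log\pi_t$ in expectation by at most
$$\eta b\delta+\tfrac\eta2\delta^2-\lambda F(z_t-m)-\tfrac\eta4v+2\lambda\bar F.\tag{$*$}$$

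*Ordinary child.* Let $\gamma=\|a\|^2_{V_{t+1}^{-1}}\le1/(4d)$ and $b'=\langle a,z_t-\theta_*\rangle=b+\delta$. Expanding the square, the expected change of $\|z_t-\theta_*\|^2_{V_t}$ is
$$-b'^2-2\eta\alpha b'\delta+\gamma\big(1+(b'+\eta\alpha\delta)^2\big).$$
Since $1\le\alpha\le d$, its contribution to $\Phi$ is at most
$$-\frac{b'^2}{4\alpha}-\eta b\delta-\eta\delta^2+\frac{\eta^2}4\delta^2+\frac\gamma{2\alpha}.$$
The term $-\eta b\delta$ cancels the first term of $(*)$. This is the purpose of the drift towards $m_t$ in step 3.

The remaining terms in $b'$ and $\delta$ sum to at most
$$-\frac\eta{4\alpha}(b'^2+\delta^2)\le-\frac{\eta b^2}{8\alpha}.$$
Splitting costs $-\log(1-1/T)\le2/T$. Finally, the definition of $F$ gives
$$\Delta_t\le\tfrac12F(z_t-m)+\tfrac12F(\theta_*-z_t)\le F(z_t-m)+\omega .$$
These bounds, with $\gamma\le\|a\|^2_{V_t^{-1}}$, prove the required inequality.

*Repaired child.* The quantity $(*)$ is at most $1-\frac\eta4v+2\lambda\bar F$. The projection $\Pi_t$ does not increase the distance to $\theta_*$, and replacing $V_t$ by $V_{t+1}$ adds at most $4$ to its square. By (3.1), step 3 therefore changes $\Phi$ by at most
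$$\log\big(Tj(j+1)\big)+\frac{4-\mathrm c\beta^2\log(j+1)}{2\alpha}\le-2,$$
provided that $\mathrm C_0$ is large enough. The total is at most $-1-\frac\eta4v+2\lambda\bar F$. This suffices, because $\eta b^2/(8\alpha)+\lambda\Delta_t\le1$. ∎

### A.2 Lemmas for Theorems 5 and 6

Let $X$ be a log-concave vector and $|\cdot|$ a seminorm. Borell's lemma (Borell 1974) states that if $\mathbb P(|X|\le x)\ge2/3$, then $\mathbb P(|X|>tx)\le2^{-t/2}$ for $t\ge1$. In particular, $\varrho=(\mathbb E|X|^2)^{1/2}\le\mathrm Cx$ for any such $x$. Together with Chebyshev's inequality, this gives, when $\varrho>0$,
$$\mathbb P(|X|>t\varrho)\le2\mathrm e^{-\mathrm ct}\quad(t\ge0),\qquad\mathbb P(|X|>\mathrm c\varrho)\ge\tfrac13.\tag{A.2}$$

**Lemma 11.** *Under (3.4), in constructions (I) and (II), each phase is good with probability at least $1/2$, and (3.5) holds in good phases.*

*Proof.* By Markov's inequality, the first two conditions fail with total probability at most $2c_0+1/n$. Here we used $\mathbb E\|m\|^2\le\mathbb E\|\zeta\|^2=n$. When they hold, $S\preceq\mathrm I$ and $\operatorname{tr}S^{-1}\le3n$. Hence $\operatorname{tr}S\ge n/3$ and $\operatorname{tr}S^2\ge n/9$.

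We have $\Gamma=S$ in (I), and $\Gamma=pS^2(\mathrm I+pS)^{-1}$ in (II). In both cases $\Gamma\preceq p\mathrm I$ and $\operatorname{tr}\Gamma\ge pn/18$. Gaussian concentration gives $\|e_i\|^2\ge pn/25$ for all $i$, except with probability $n\mathrm e^{-\mathrm cn}$. An $n\times n$ standard Gaussian matrix has norm at most $3\sqrt n$, except with probability $\mathrm e^{-n/2}$. This proves the first claim.

The action sets are generated by the same rule under all the measures. The chain rule therefore gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P_i)=\tfrac12\,\mathbb E_{\mathbb Q}\sum_t\langle e_i,v_t\rangle^2,$$
with the sum over the phase. In a good phase, the average over $i\ge1$ is at most $9pN\sigma^2\le18c_0$. For $i=0$, the vector $e_0$ is independent of the actions under $\mathbb Q$, so the divergence is at most $pN\sigma^2\le2c_0$. Pinsker's and Jensen's inequalities bound both quantities in (3.5) by $3\sqrt{c_0}=1/200$. ∎

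**Lemma 12.** *Let $X$ be a linear functional of a vector with law in $\mathcal P_\kappa$, where $\kappa<\infty$. Suppose that $\mathbb P(X\le0)\le\mathrm e^{-L}$, with $L$ larger than a universal constant. Then*
$$0<\mathbb E|X|\le2\,\mathbb EX,\qquad\mathbb P\Big(X\le\frac{\mathbb EX}{6L\sqrt\kappa}\Big)\le2\mathrm e^{-L}.$$

*Proof.* Cauchy–Schwarz and (A.2) give $\mathbb E|X|=\mathbb EX+2\mathbb EX_-\le\mathbb EX+\mathrm C\mathrm e^{-L/2}\mathbb E|X|$. This proves the first claim.

The second is trivial for constant $X$. Otherwise rescale so that $X=b+\langle u,Y\rangle$, where $\|u\|=1$ and $Y$ has density $\mathrm e^{-U}$ as in Definition 1. If $\mathbb EX\ge\sqrt{8L}$, concentration for strongly log-concave laws gives $\mathbb P(X\le\mathbb EX/2)\le\mathrm e^{-(\mathbb EX)^2/8}\le\mathrm e^{-L}$, which suffices.

Suppose now that $\mathbb EX<\sqrt{8L}$. Let $\psi(x)=-\log\mathbb P(X\le x)$, a positive $C^1$ function with
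$$\mathrm e^{-\psi(x)}=\int_{b+\langle u,y\rangle\le0}\mathrm e^{-U(y+xu)}\,\mathrm dy .$$
Each integrand, multiplied by $\mathrm e^{\kappa x^2/2}$, is log-convex in $x$. By Hölder's inequality, so is the integral. Thus
$$0\le\psi(x+h)\le\psi(x)+h\psi'(x)+\kappa h^2/2\qquad\text{for all }h.$$
Minimizing over $h$ gives $\psi'^2\le2\kappa\psi$, so $\sqrt\psi$ is $\sqrt{\kappa/2}$-Lipschitz. At $x=\mathbb EX/(6L\sqrt\kappa)$ we obtain $\sqrt{\psi(x)}\ge\sqrt L-1/(3\sqrt L)$. Hence $\psi(x)\ge L-2/3\ge L-\log2$. ∎

**Lemma 13.** *Let $w\in\mathbb R^n$ be log-concave, and suppose that $\sum_{i=1}^nu_iu_i^\top\preceq225\,\mathrm I$. Then at least $n/2$ indices satisfy*
$$\mathbb P\big(|\langle u_i,w\rangle|>\mathrm C\log^{3/2}(n)\,\|w\|/\sqrt n\big)\le n^{-3}.$$

*Proof.* If $w$ is constant, this follows from $\sum_i\langle u_i,w\rangle^2\le225\|w\|^2$. Otherwise $w$ has a density on an affine subspace of positive dimension, so $\|w\|$ has no atoms.

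Choose radii $r_0=\infty>r_1>\dots>0$ with $\mathbb P(\|w\|\le r_l)=(2/3)^l$, and let $l_*=\lceil\log_{3/2}(2n^3)\rceil$. Let $\mathbb P^{(l)}$ be the law of $w$ conditioned on $\|w\|\le r_l$. It is log-concave and gives mass $2/3$ to the ball of radius $r_{l+1}$. Borell's lemma gives $\mathbb E^{(l)}\|w\|^2\le\mathrm Cr_{l+1}^2$.

Define
$$\tau_i^2=\sum_{l<l_*}\frac{\mathbb E^{(l)}\langle u_i,w\rangle^2}{r_{l+1}^2}.$$
Then $\sum_i\tau_i^2\le\mathrm C\log n$, so at least $n/2$ indices have $\tau_i^2\le\mathrm C\log(n)/n$. Splitting into the shells $r_{l+1}<\|w\|\le r_l$ and applying (A.2) under each $\mathbb P^{(l)}$ gives
$$\mathbb P\big(|\langle u_i,w\rangle|>t\tau_i\|w\|\big)\le\big(\tfrac23\big)^{l_*}+\sum_{l<l_*}\big(\tfrac23\big)^l\,\mathbb P^{(l)}\big(|\langle u_i,w\rangle|>t\tau_ir_{l+1}\big)\le\frac1{2n^3}+6\mathrm e^{-\mathrm ct}.$$
Taking $t=\mathrm C\log n$ completes the proof. ∎
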